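\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

\begin{document}

\title{A Debreu theorem for interacting criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interaction indices are computed from a numerical model, whereas preferential independence is a property of an ordering. We determine when the second controls the first. Let $G$ be a non-complete graph on $n$ criteria, and suppose that the trade-offs between two criteria depend only on these criteria and their neighbours. We prove that all continuous, strictly increasing preferences on $[0,1]^n$ with this property are represented by sums of functions on the cliques of $G$ if and only if the complement of $G$ is connected and not bipartite. The normalized representation is then unique, so its interaction indices are determined by the preference and the graph. The graph without edges gives Debreu's theorem for such preferences. For the same graphs and for models with slopes between $1/K$ and $K$, the distance to such a representation equals the largest violation of independence, up to factors depending on $n$ and $K$. For $k$-ary capacities with such slopes and no violation, the distance is $O(1/k)$, and this order is optimal.
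\end{abstract}

\section{Introduction}

In Multicriteria Decision Analysis, a model of preferences is commonly explained through the importance of each criterion and the interaction within each group of criteria \citep{muso93,gra97}. \citet{rgl18} defined an interaction index for arbitrary discrete models, that is, multichoice games, and for their extension by the Choquet integral. Their motivation is that interaction arises when preferential independence is lost. However, independence concerns only the ordering of the alternatives, while the index depends on the numbers chosen to represent it. The function $x_1+x_2+x_3$ has no interaction, but its square induces the same ordering on $[0,1]^3$ and has positive interaction for every pair. The theorem of \citet{deb60} links the two notions in an extreme case: if at least three criteria are all mutually independent, there is an essentially unique representation without interaction. It does not cover the models for which interaction indices were designed, where some criteria interact and others do not.

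Our purpose is to treat these models. We take a non-complete graph $G$ on the criteria, and we ask that the trade-offs between two criteria be unaffected by any criterion adjacent to neither of them. This ordinal condition holds in every Generalized Additive Independence (GAI) model whose terms are indexed by the cliques of $G$. Our main result is that, for continuous and strictly increasing preferences on $[0,1]^n$, \emph{the converse holds exactly when the complement of $G$ is connected and contains an odd cycle}. Debreu's three criteria form the shortest such cycle. The condition is met by every cycle on at least five criteria, and by every tree on at least five criteria except the star. For these graphs we obtain an axiomatization of GAI models that uses neither lotteries nor intensities of preference, together with a canonical scale on which to compute interaction indices. When the slopes of the model are bounded above and below, we also prove a stable version of the theorem, which applies to discrete models with the optimal order of error.

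Notation is fixed in Section~\ref{sec:pre}, and earlier results are recalled in Section~\ref{sec:prev}. Section~\ref{sec:main} contains the characterization, and Section~\ref{sec:stab} its stability. Section~\ref{sec:index} draws the consequences for interaction indices. Section~\ref{sec:cho} passes to $k$-ary capacities by means of the Choquet integral.

\section{Preliminaries}\label{sec:pre}

The set of criteria is $N=\{1,\ldots,n\}$, and the set of alternatives is $X=[0,1]^N$. We write $(x_S,y_{-S})$ for the alternative equal to $x$ on $S$ and to $y$ elsewhere, and $(a_i,x_{-i})$ for $x$ with its $i$th coordinate replaced by $a$. The points $c_N=(c,\ldots,c)$ are called \emph{diagonal}, and $\|\cdot\|$ is the supremum norm.

A \emph{model} is a continuous function $F:X\to[0,1]$, strictly increasing in each variable, with $F(0_N)=0$ and $F(1_N)=1$. It represents the preference $x\succeq y\Leftrightarrow F(x)\ge F(y)$. A \emph{rescaling} is an increasing homeomorphism $\ph$ of $[0,1]$. The models representing the same preference as $F$ are the functions $\ph\circ F$. For $K\ge1$, a model is \emph{$K$-regular} if all its difference quotients with respect to a single variable lie in $[1/K,K]$.

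A \emph{rectangle} $R$ in the directions $(i,j)$, $i\ne j$, is given by a \emph{base} $x\in X$ and two levels $a\ge x_i$, $b\ge x_j$. Its \emph{profile} is the list of its four values
\[
(t,s,s',r)=\big(F(x),\ F(a_i,x_{-i}),\ F(b_j,x_{-j}),\ F(a_i,b_j,x_{-ij})\big),
\]
and its \emph{height} is $r-t$. The mixed difference of a function $W$ on $R$ is
\[
\Delta W(R)=W(a_i,b_j,x_{-ij})-W(a_i,x_{-i})-W(b_j,x_{-j})+W(x).
\]
It is additive when $R$ is cut into smaller rectangles. We abbreviate $\Delta(\ph\circ F)(R)$ to $\Delta\ph(R)$.

The \emph{interaction index} of a continuous function $W$ for a nonempty group $T\subseteq N$ is
\begin{equation}\label{eq:index}
I^W(T)=\int_{[0,1]^{N\setminus T}}\ \sum_{A\subseteq T}(-1)^{|T\setminus A|}\,W(1_A,0_{T\setminus A},x_{-T})\,dx_{-T}.
\end{equation}
This is the integral of the mixed derivative used by \citet[Section 6]{rgl18}, written without derivatives. It is defined in the same way on any sub-box of $X$.

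In the whole paper, $G$ is a non-complete graph on $N$ and $H$ is its complement. We write $H(i)$ for the set of neighbours of $i$ in $H$. An \emph{$H$-rectangle} is a rectangle whose directions form an edge of $H$. A function is \emph{$G$-additive} if it has the form
\[
U(x)=\sum_{S\text{ clique of }G}u_S(x_S).
\]
In that case $I^U(T)=0$ whenever $T$ is not a clique. We call $G$ \emph{admissible} if $H$ is connected and not bipartite. Any two vertices, distinct or not, are then joined in $H$ by walks of both parities and of length at most $3n$.

The next lemma is the M\"obius inversion argument behind the Hammersley--Clifford theorem \citep{gri73,bagr95}.

\begin{lemma}\label{lem:mob}
A $G$-additive function has zero mixed difference on every $H$-rectangle. Conversely, if $|\Delta W(R)|\le\eta$ for every $H$-rectangle $R$, then $\|W-U\|\le3^n\eta$ for some $G$-additive function $U$.
\end{lemma}
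\begin{proof}
The first claim holds because no clique of $G$ contains an edge of $H$. For the second, put $u_S(x_S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}W(x_A,0_{-A})$, so that $W=\sum_{S\subseteq N}u_S$. If $S$ contains an edge of $H$, then $u_S(x_S)$ is a signed sum of $2^{|S|-2}$ mixed differences on $H$-rectangles. Discarding these terms gives $U$.
\end{proof}

\section{Independence and additive decompositions}\label{sec:prev}

\subsection{The case of mutually independent criteria}

The criteria are \emph{mutually preferentially independent} if the comparison of two alternatives never depends on the levels of the criteria on which they agree \citep{kera76}. In our setting, the classical result reads as follows.

\begin{theorem}[\citealp{deb60}]
If $n\ge3$ and the criteria of a model $F$ are mutually preferentially independent, then $\ph(F(x))=\sum_iu_i(x_i)$ for a unique rescaling $\ph$ and some functions $u_i$.
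\end{theorem}

Debreu works more generally with connected separable spaces. The differentiable case goes back to \citet{leo47}, and \citet{gor68} described the structure implied by any family of independent groups. Gorman's groups are independent of \emph{all} the remaining criteria. A model such as $u_{12}+u_{23}+u_{34}+u_{45}+u_{51}$ has in general no such group other than the singletons and $N$. On finite sets, mutual independence does not imply additivity \citep{kps59}. Approximate representation theorems for risk, uncertainty and time are proved by \citet{chec25}.

\subsection{The case of GAI models}

\citet{fis67} characterized GAI utility functions through preferences over lotteries. \citet{bagr95} showed that conditional additive independence, also a condition on lotteries, yields a decomposition on the cliques of a graph. \citet{enwe10} obtained a counterpart based on comparisons of preference differences. In all these results a cardinal scale is available from the start, and no restriction on the graph is needed.

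When only an ordering is given, \citet{fis72} provides cancellation conditions for finite sets, and \citet{gope05} study the elicitation of a decomposition assumed to exist. For network games, \citet{rosa26} characterize the preferences of a player that are additively separable across her opponents. The dependence of the sign of an interaction index on the representation is examined by \citet{mabo20}. We know of no earlier determination of the graphs for which ordinal independence alone produces the scale and the decomposition.

\section{Characterization of GAI models on a graph}\label{sec:main}

We use a single axiom.

\begin{quote}
\textbf{Local independence axiom (LI):} Let $i\in N$, let $j,l\in H(i)$ be distinct, and let $x,y\in X$ agree outside $\{j,l\}$. Then, for every $a\in[0,1]$,
\[
x\succeq y\ \Longrightarrow\ (a_i,x_{-i})\succeq(a_i,y_{-i}).
\]
\end{quote}

When $G$ has no edge, (LI) says that every pair of criteria is preferentially independent of the others. The \emph{defect} $\eps_G(F)$ is the least $\eps\ge0$ such that, for all $i,j,l,x,y,a$ as in the axiom,
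\begin{equation}\label{eq:defect}
F(x)\ge F(y)\ \Longrightarrow\ F(a_i,x_{-i})\ge F(a_i,y_{-i})-\eps.
\end{equation}
Thus (LI) means that $\eps_G(F)=0$. Since no clique meeting $\{j,l\}$ contains $i$, every $G$-additive function satisfies
\begin{equation}\label{eq:nec}
U(x)-U(y)=U(a_i,x_{-i})-U(a_i,y_{-i}).
\end{equation}
Hence (LI) is necessary for a $G$-additive representation. We first show that it is not always sufficient.

\begin{proposition}\label{prop:counter}
If $G$ is not admissible, there is a polynomial model $F$ satisfying (LI) such that $\ph\circ F$ is not $G$-additive for any strictly increasing $\ph$.
\end{proposition}
\begin{proof}
Fix an edge $ij$ of $H$. If $H$ is bipartite, let $(A,B)$ be a bipartition with $i\in A$ and $j\in B$. Otherwise $H$ is disconnected, and we let $A$ be the component of $ij$ and $B=N\setminus A$. In both cases, the neighbourhood in $H$ of each vertex lies inside $A$ or inside $B$. Up to normalization, put
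\[
F(x)=\Phi\Big(\sum_{l\in A}x_l,\ \sum_{l\in B}x_l\Big),\qquad\Phi(a,b)=a+b+a^2b.
\]
Each comparison occurring in (LI) is decided by the sum of the two coordinates that vary, so (LI) holds. Suppose that $\ph\circ F$ is $G$-additive, and set all coordinates other than $i,j$ to zero.

In the bipartite case we get $\ph(\Phi(a,b))=\ph(a)+\ph(b)-\ph(0)$ on $[0,1]^2$. The right-hand side is symmetric, but $\Phi(1,\frac12)\ne\Phi(\frac12,1)$.

In the other case we get $\ph(x_i+x_j)=\ph(x_i)+\ph(x_j)-\ph(0)$, so $\ph$ is affine on $[0,2]$. Now set one coordinate of $B$ to $\frac12$. The rectangle with $x_i,x_j\in\{0,\frac12\}$ has profile $(\frac12,\frac98,\frac98,2)$, so its mixed difference is not zero.
\end{proof}

From now on we put $t_c=F(c_N)$. We also fix $\theta>0$ such that raising one coordinate by $\frac14$ always raises $F$ by at least $\theta$. For a $K$-regular model we take $\theta=1/(4K)$. The next result shows that one pair without interaction determines the scale.

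\begin{proposition}\label{prop:unique}
Let $\ph_1,\ph_2$ be rescalings such that $|\Delta\ph_1(R)|\le\eta$ and $|\Delta\ph_2(R)|\le\eta$ for all rectangles $R$ in two fixed directions. Then $\|\ph_1-\ph_2\|\le2^{2+1/\theta}\eta$.
\end{proposition}
\begin{proof}
Let $d=\ph_1-\ph_2$, and let $m=d(s_0)$ be its maximum. Suppose that $s_0\le t_{1/2}$, and put $s_{p+1}=\max(0,s_p-\theta)$. There is a rectangle in the given directions with a diagonal base and a profile $(s_{p+1},s_p,s_p,r)$. Since $d(r)\le m$, it gives
\[
m-d(s_{p+1})\le2\big(m-d(s_p)\big)+2\eta.
\]
For $p=\lceil1/\theta\rceil$ we have $s_p=0$ and $d(s_p)=0$, whence $m\le2^{p+1}\eta$. If $s_0>t_{1/2}$, we move up to $1$ instead, using rectangles whose top vertex is diagonal. Exchanging $\ph_1$ and $\ph_2$ completes the proof.
\end{proof}

The main step is the existence of the scale.

\begin{proposition}\label{prop:exist}
Let $G$ be admissible and let $F$ be a model.
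\begin{enumerate}
\item If $F$ satisfies (LI), there is a rescaling $\ph$ with $\Delta\ph(R)=0$ for every $H$-rectangle $R$.
\item If $F$ is $K$-regular, there is a rescaling $\ph$ with slopes in $[1/C,C]$ and $|\Delta\ph(R)|\le C\eps_G(F)$ for every $H$-rectangle $R$, where $C$ depends only on $n$ and $K$.
\end{enumerate}
\end{proposition}

The proof occupies six lemmas. At each point, an edge of $H$ defines a way of adding values of $F$. This is the coordinate loop of web geometry, whose commutativity is the Thomsen condition \citep{blbo38,acz65}. Passing to the next edge of a walk in $H$ exchanges the two arguments of this addition, so an odd cycle forces it to be commutative. We then show that the addition depends only on the value of the base point, and we turn it into ordinary addition.

\medskip

We treat the two statements together, as two cases.
\begin{itemize}
\item[(E)] $F$ satisfies (LI), and $\eps=0$. Constants may depend on $F$.
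\item[(R)] $F$ is $K$-regular, $\eps\ge\eps_G(F)$ and $0<\eps\le\eps_0$. Constants depend only on $n$ and $K$, and the constant $\eps_0$ is chosen last.
\end{itemize}
We write $a\approx b$ for $a-b=O(\eps)$, which is equality in case (E). This relation is never chained more than a bounded number of times. In both cases $F$ is uniformly continuous, and two points $x\le y$ are uniformly close when $F(y)-F(x)$ is small. This follows from compactness in case (E) and from regularity in case (R).

Put $Q=[0,\frac34]^N$. A \emph{trade} is a change of two coordinates having a common neighbour in $H$ that preserves the value of $F$.

\begin{lemma}\label{lem:trade}
Two points of $X$ with the same value are joined by a bounded number of trades. The same holds within $Q$.
\end{lemma}
\begin{proof}
Any two vertices are joined by an even walk in $H$, so the pairs having a common neighbour form a connected graph on $N$. We prove the claim for points $x,y$ that agree outside the vertex set $S$ of a subtree of this graph, using only trades within $S$, by induction on $|S|$. If $|S|=1$, then $x=y$.

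Otherwise, let $l$ be a leaf of the subtree and $j$ its neighbour. We may assume $x_l\le y_l$. While $x_l<y_l$, perform the following round. First use the induction hypothesis on $S\setminus\{l\}$ to make $x_j$ as large as possible. Then either $x_j$ is at its upper bound, or $x$ vanishes on $S\setminus\{j,l\}$. Next, trade $x_j$ for $x_l$ until $x_l=y_l$ or $x_j=0$.

If $x$ vanishes on $S\setminus\{j,l\}$, the level $y_l$ is reached, because $F(y_l,0_{S\setminus\{l\}},y_{-S})\le F(y)$. So in a round that does not reach $y_l$, the last trade lowers $x_j$ by at least $\frac34$, and therefore raises $x_l$ by at least a positive constant. After a bounded number of rounds $x_l=y_l$, and the induction hypothesis applies once more.
\end{proof}

Independence is used only through the following operation, which we call a \emph{pivot} on $i$. Let $R$ be an $H$-rectangle in the directions $(i,j)$, with profile $(t,s,s',r)$, and let $l\in H(i)\setminus\{j\}$. The $(j,l)$-plane through the base of $R$ contains the side of $R$ with end values $t,s'$. Replace this side by any segment of that plane, in direction $j$ or $l$, with the same end values, and keep the two levels of criterion $i$. The result is an $H$-rectangle. Its values $t,s'$ are unchanged, and by \eqref{eq:defect} the values $s,r$ change by at most $\eps$. Pivots on the second direction are defined symmetrically.

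Let $x\in Q$, $t=F(x)$ and $s,s'\in[t,t+\theta]$. For each ordered edge $(i,j)$ of $H$, there is a unique rectangle with base $x$ and directions $(i,j)$ whose profile begins with $t,s,s'$. We denote its last value by $r^x_{ij}(s,s')$. This function is continuous and strictly increasing in both arguments. In case (R) its slopes lie in $[K^{-2},K^2]$.

\begin{lemma}\label{lem:law}
If $x,y\in Q$ have the same value, and $(i,j)$, $(i',j')$ are ordered edges of $H$, then $r^x_{ij}(s,s')\approx r^y_{i'j'}(s,s')$. In particular, $r^x_{ij}(s,s')\approx r^x_{ij}(s',s)$.
\end{lemma}
\begin{proof}
For $j,l\in H(i)$, a pivot on $i$ that keeps the base gives $r^x_{ij}\approx r^x_{il}$ and $r^x_{ji}\approx r^x_{li}$. Since $G$ is admissible, $H$ contains a walk $i_0,i_1,\ldots,i_{2q+1}$ of bounded length with $(i_0,i_1)=(i,j)$ and $(i_{2q},i_{2q+1})=(i',j')$. Along this walk,
\[
r^x_{i_0i_1}\approx r^x_{i_2i_1}\approx r^x_{i_2i_3}\approx\cdots\approx r^x_{i_{2q}i_{2q+1}}.
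\]
This settles the case $x=y$. The choice $(i',j')=(j,i)$ gives the last assertion, because $r^x_{ji}(s,s')=r^x_{ij}(s',s)$.

By Lemma~\ref{lem:trade}, it remains to consider a single trade from $x$ to $y$, on coordinates $j,l$ with a common neighbour $i$. A pivot on $i$ turns the rectangle defining $r^x_{ij}(s,s')$ into a rectangle with base $y$, directions $(i,j)$ and profile $(t,\tilde s,s',\tilde r)$, where $\tilde s\approx s$ and $\tilde r\approx r^x_{ij}(s,s')$. Adjusting the upper level of criterion $i$ by $O(\eps)$ restores the value $s$. Hence $\tilde r\approx r^y_{ij}(s,s')$.
\end{proof}

The next lemma deals with rectangles near the boundary, where some coordinates cannot be raised.

\begin{lemma}\label{lem:move}
Every $H$-rectangle whose height is below a suitable positive constant, and whose base has value at most $t_{2/3}$, can be turned by a bounded number of pivots into a rectangle with base in $Q$.
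\end{lemma}
\begin{proof}
Write $o(1)$ for quantities that tend to zero uniformly when the height and $\eps$ do. We start with an observation. Let $P$ be a $(j,l)$-plane of $X$, let $y\in P$, and let $t\le s$ be values taken by $F$ on $P$, both equal to $F(y)+o(1)$. Then $P$ contains a segment in direction $l$, with end values $t,s$, within distance $o(1)$ of $y$.

To see this, write $F(a,b)$ for the value on $P$ at $x_j=a$, $x_l=b$. If $F(y_j,1)<s$, choose $a>y_j$ with $F(a,1)=s$. If $F(y_j,0)>t$, choose $a<y_j$ with $F(a,0)=t$. Otherwise let $a=y_j$. Since $F(\cdot,1)-F(\cdot,0)\ge\theta>s-t$, the first two cases exclude each other, and the line $x_j=a$ takes both values $t$ and $s$. Moreover $a=y_j+o(1)$: in the first case this follows from $F(y)\le F(y_j,1)<F(a,1)=s$, and the second case is symmetric. Thus $F(a,y_l)=F(y)+o(1)$, and the required segment of this line lies within $o(1)$ of $y$. The same argument applies to direction $j$.

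Now let $x^0,\ldots,x^q$ be a bounded sequence of trades from the base of the rectangle to the diagonal point of the same value. Suppose that the rectangle has been brought within $o(1)$ of $x^p$, and that the next trade concerns $j,l$ with common neighbour $i$. By the observation, we can pivot along a walk in $H$ until the directions are $i$ and $j$, while staying within $o(1)$ of $x^p$. The $(j,l)$-plane through the new base passes within $o(1)$ of $x^{p+1}$. By the observation again, one more pivot on $i$ brings the rectangle within $o(1)$ of $x^{p+1}$. The coordinates of $x^q$ are at most $\frac23$, so the final base lies in $Q$.
\end{proof}

Fix an ordered edge $(i,j)$ of $H$. For $t\le t_{3/4}$, let $x$ be the diagonal point of value $t$, and define
\[
a*_tb=r^x_{ij}(a,b)\qquad(a,b\in[t,t+\theta]).
\]
The value $t$ is a neutral element for this operation.

\begin{lemma}\label{lem:op}
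There is a constant $\theta_1>0$ such that the following holds for every $t\le t_{1/2}$, with $*=*_t$.
\begin{enumerate}
\item If $a,b,u\in[t,t+\theta]$ and $b\le u$, then $(b,\,a*b,\,u,\,a*u)$ is the profile of an $H$-rectangle.
\item If $a,b,c\in[t,t+\theta_1]$, then $a*b\approx b*a$ and $a*(b*c)\approx(a*b)*c$.
\item If an $H$-rectangle has profile $(b,s,s',r)$ with values in $[t,t+\theta_1]$, then $r*b\approx s*s'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha(a)$ be the level to which criterion $i$ alone must be raised, from $x$, to reach the value $a$. Define $\beta$ likewise for $j$. In the $(i,j)$-plane through $x$, the rectangle $[x_i,\alpha(a)]\times[\beta(b),\beta(u)]$ has the profile stated in the first claim.

When $b$ is close to $t$, the base of this rectangle lies in $Q$. Taking $u=c*b$ and applying Lemma~\ref{lem:law}, we get, for $a,b,c$ close to $t$,
\begin{equation}\label{eq:assoc}
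(a*b)*_b(c*b)\approx a*(c*b).
\end{equation}
By Lemma~\ref{lem:law}, both $*$ and $*_b$ are commutative up to $\approx$. Exchanging $a$ and $c$ in \eqref{eq:assoc} therefore gives $a*(c*b)\approx c*(a*b)$, and the second claim follows.

For the third claim, pivots preserve $b$ and change $s,s',r$ by $O(\eps)$, up to the order of $s$ and $s'$. By Lemma~\ref{lem:move} we may thus assume that the base lies in $Q$. By continuity, $s=a*b$ and $s'=c*b$ for some $a\in[t,s]$ and $c\in[t,s']$. Lemma~\ref{lem:law} and \eqref{eq:assoc} give $r\approx s*_bs'\approx a*(c*b)$. Hence $r*b\approx(a*b)*(c*b)=s*s'$, after decreasing $\theta_1$ if necessary.
\end{proof}

Call a real function $\ph$ on an interval $J\subseteq[0,1]$ \emph{adapted} if it satisfies two conditions. First, $\Delta\ph(R)\approx0$ for every $H$-rectangle with values in $J$. Second, in case (E) it is continuous and strictly increasing, and in case (R) there is a constant $C$ such that
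\begin{equation}\label{eq:coarse}
(u'-u)/C-C\eps\le\ph(u')-\ph(u)\le C(u'-u)+C\eps\qquad(u\le u').
\end{equation}
The next proof combines the bisection used for H\"older's theorem \citep[see][Chapter 2]{klst71} with the idea of \citet{hye41} that halving reduces the error.

\begin{lemma}\label{lem:ruler}
There are a constant $g>0$ and an adapted function on $[t_{1/2},t_{1/2}+g]$.
\end{lemma}
\begin{proof}
Let $*$ be the operation at $t_{1/2}$, and translate the values so that its neutral element is $0$. Choose $g$ so small that Lemma~\ref{lem:op} applies to all the products below. For dyadic $\sigma\in[0,4]$, define $p_\sigma$ by induction on the denominator:
\[
p_0=0,\qquad p_{\sigma+1}=g*p_\sigma,\qquad p_\sigma*p_\sigma=p_{2\sigma}\quad(0<\sigma<1).
\]
The last equation has a unique solution in $[0,g]$, since $p_{2\sigma}\le g*g$ by induction. Lemma~\ref{lem:op} gives $p_\sigma*p_\sigma\approx p_{2\sigma}$ for all $\sigma\le2$. We claim that, with a constant independent of the denominators,
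\begin{equation}\label{eq:ruler}
p_\sigma*p_\tau\approx p_{\sigma+\tau}\qquad(\sigma,\tau\in[0,2]).
\end{equation}

Fix $q$ and consider only multiples of $2^{-q}$. Let $e\in[0,g*g]$ be the least number such that
\[
p_\sigma*p_\tau\le p_{\sigma+\tau}*e\quad\text{and}\quad p_{\sigma+\tau}\le(p_\sigma*p_\tau)*e\qquad(\sigma,\tau\in[0,1]).
\]
Multiplying by $g$ once or twice extends these inequalities to $\sigma,\tau\in[0,2]$, up to $O(\eps)$. Define $e'$ by $e'*e'=e$, and write $a^{*2}$ for $a*a$. For $\sigma,\tau\in[0,1]$,
\[
(p_\sigma*p_\tau)^{*2}\approx p_{2\sigma}*p_{2\tau}\le p_{2\sigma+2\tau}*e+O(\eps)\approx(p_{\sigma+\tau}*e')^{*2}.
\]
Hence $p_\sigma*p_\tau\le p_{\sigma+\tau}*e'+O(\eps)$. The other inequality is improved in the same way. By minimality, $e'*e'=e\le e'+O(\eps)$. In case (E) this forces $e'=0$. In case (R) we have $e'*e'\ge(1+K^{-2})e'$, so $e'=O(\eps)$. This proves \eqref{eq:ruler}.

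In case (E), $p$ is strictly increasing by \eqref{eq:ruler}, because each $p_{2^{-q}}$ is positive. The limit $\ell$ of $p_{2^{-q}}$ satisfies $\ell*\ell=\ell$, so $\ell=0$. Hence $p$ is uniformly continuous on the dyadic numbers of $[0,2]$, and extends to a homeomorphism from $[0,2]$ onto $[0,g*g]$. Relation \eqref{eq:ruler} persists for real $\sigma,\tau\in[0,1]$. We put $\ph=p^{-1}$ on $[0,g]$.

In case (R), \eqref{eq:ruler} gives
\[
K^{-2}p_\tau-O(\eps)\le p_{\sigma+\tau}-p_\sigma\le K^2p_\tau+O(\eps).
\]
For $0<\tau\le2$, let $m=\lceil1/\tau\rceil$ and sum over $\sigma=0,\tau,\ldots,(m-1)\tau$. Since $1\le m\tau\le2$, we have $g\le p_{m\tau}\le g*g$. Thus $p_\tau$, and with it $p_{\sigma+\tau}-p_\sigma$, lies between $\tau/C-C\eps$ and $C\tau+C\eps$ for a constant $C$. Each $u\in[0,g]$ therefore satisfies $u\approx p_\sigma$ for some dyadic $\sigma\in[0,1]$. We put $\ph(u)=\sigma$, and \eqref{eq:coarse} holds.

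In both cases, let $(b,s,s',r)$ be the profile of an $H$-rectangle with values in $[0,g]$. Lemma~\ref{lem:op} and \eqref{eq:ruler} give $p_{\ph(r)+\ph(b)}\approx p_{\ph(s)+\ph(s')}$, whence $\ph(r)+\ph(b)\approx\ph(s)+\ph(s')$.
\end{proof}

\begin{lemma}\label{lem:ext}
For every constant $g>0$ there is a constant $\gamma>0$ with the following property. If $b\le t_{1/2}$ and $b'\ge b+g$, then an adapted function on $[b,b']$ extends to an adapted function on $[\max(0,b-\gamma),b']$. The new constants depend only on the old ones.
\end{lemma}
\begin{proof}
Let $\ph$ be the given function, $t=\max(0,b-\gamma)$ and $*=*_t$. Choose $\gamma$ so small that all values constructed below are at most $b+g$ and lie in the range of Lemma~\ref{lem:op}. This choice does not depend on $\ph$ or $b$. Put
\[
\tilde\ph(u)=\ph(b*u)-\ph(b*b)+\ph(b)\qquad(t\le u\le b+\gamma).
\]
For $u\ge b$, the list $(b,\,b*b,\,u,\,b*u)$ is the profile of an $H$-rectangle with values in $[b,b']$. Hence $\tilde\ph\approx\ph$ on $[b,b+\gamma]$, with equality at $b$. Extend $\ph$ by $\tilde\ph$ on $[t,b]$. The second condition in the definition of adapted functions is preserved.

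Any rectangle can be cut into a bounded number of rectangles of height at most $\gamma$. So for the first condition it suffices to consider an $H$-rectangle $R$ whose profile $(u,s,s',r)$ has values in $[t,b+\gamma]$. Let $R'$ be an $H$-rectangle with a diagonal base and a profile $(b*u,\,b*s,\,b*s',\,r')$. Its values lie in $[b,b']$. Lemma~\ref{lem:op}, applied to $R'$ and to $R$, gives
\[
r'*(b*u)\approx(b*s)*(b*s')\approx(b*r)*(b*u).
\]
Thus $r'\approx b*r$, and $\Delta\ph(R)\approx\Delta\tilde\ph(R)\approx\Delta\ph(R')\approx0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Lemma~\ref{lem:ruler} and a bounded number of applications of Lemma~\ref{lem:ext} give an adapted function $\ph$ on $[0,t_{1/2}+g]$. The dual model $1-F(1_N-x)$ has the same defect and regularity as $F$, and $u\mapsto-\ph(1-u)$ is adapted to it on $[1-t_{1/2}-g,1]$. Applying Lemma~\ref{lem:ext} to the dual model, we obtain an adapted function on $[0,1]$.

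In case (E), an affine normalization finishes the proof. In case (R), first replace $\ph$ by its piecewise linear interpolant on a uniform mesh whose width is of order $\eps$, with a sufficiently large constant. By \eqref{eq:coarse}, this changes $\ph$ by $O(\eps)$ and puts its slopes between two positive constants. Then normalize.

This proves the second statement for $0<\eps_G(F)\le\eps_0$. For a larger defect, the identity is a suitable rescaling. For zero defect, let $\eps\to0$ and apply the Arzel\`a--Ascoli theorem.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
For a non-complete graph $G$ on $N$, the following are equivalent.
\begin{enumerate}
\item The complement of $G$ is connected and not bipartite.
\item A continuous, strictly increasing model $F$ on $[0,1]^N$ satisfies (LI) if and only if $\ph\circ F$ is $G$-additive for some rescaling $\ph$.
\end{enumerate}
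The rescaling is unique whenever it exists.
\end{theorem}
\begin{proof}
Axiom (LI) is necessary by \eqref{eq:nec}. If $G$ is admissible, it is sufficient by Proposition~\ref{prop:exist} and Lemma~\ref{lem:mob}. If $G$ is not admissible, it is not sufficient by Proposition~\ref{prop:counter}. Uniqueness is Proposition~\ref{prop:unique} with $\eta=0$.
\end{proof}

\begin{remark}\label{rem:graphs}
The graph without edges is admissible exactly when $n\ge3$, which is Debreu's condition. A graph with all degrees below $n/2-1$ is admissible: the degrees of $H$ exceed $n/2$, so any two vertices have a common neighbour in $H$. The path is admissible exactly when $n\ge5$. Thus (LI) characterizes the form $\sum_iu_i(x_i,x_{i+1})$ for five or more criteria, but not for three or four. The cycle on five criteria is admissible although no three of its criteria are pairwise non-adjacent.
\end{remark}

\begin{remark}
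In contrast with Debreu's theorem, monotonicity cannot simply be dropped. Let $G$ be connected, with $m$ edges, and let $U(x)=\sum_{ij\in G}x_ix_j$ on $[-1,1]^N$. Put $c=m-\frac12$. If $U(x)>c$, all coordinates of $x$ have the same sign. Let $F=U+\max(U-c,0)$ where all coordinates are positive, and $F=U$ elsewhere. Then $F$ is continuous. Once a coordinate is fixed, $F$ is a strictly increasing function of $U$, so (LI) holds. Suppose that $\ph\circ F$ is $G$-additive with $\ph$ strictly increasing. Cauchy's equation, in the planes of an edge of $H$ through $-1_N$ and through $1_N$, shows that both $\ph(u)$ and $\ph(u+\max(u-c,0))$ are affine near $c$. This is impossible.
\end{remark}

\section{Stability of the characterization}\label{sec:stab}

For an arbitrary model, put
\[
d_G(F)=\inf\big\{\|\ph\circ F-U\|:\ \ph\text{ a rescaling},\ U\text{ a $G$-additive function}\big\}.
\]
This number measures the interaction outside $G$ that no change of scale can remove. It has the same order as the violation of independence.

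\begin{theorem}\label{th:stab}
Let $G$ be admissible. There is a constant $C$, depending only on $n$ and $K$, such that every $K$-regular model satisfies
\[
\eps_G(F)/C\le d_G(F)\le C\,\eps_G(F).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:exist} and Lemma~\ref{lem:mob}. For the lower bound, let $\|\ph\circ F-U\|\le d$ with $U$ $G$-additive, and fix an edge $ij$ of $H$. Write $\ph[J]$ for the increment of $\ph$ on an interval $J\subseteq[0,1]$. We show that the length $h$ of $J$ satisfies
\begin{equation}\label{eq:flat}
h=O\big(\ph[J]+d\big).
\end{equation}

Let $u$ be the midpoint of $J$, and choose $x$ with $F(x)=u$ and $x_j$ minimal. Then either $x_j=0$, or all the other coordinates equal $1$. So raising $x_j$ produces every value $u'\in[u,\min(1,u+1/K)]$. Take a segment of $X$ in direction $i$, of length $h/(2K)$, with $x$ as one of its ends. Its values lie in $J$. Translating it in direction $j$ gives an interval $J'\ni u'$, of length between $h/(2K^2)$ and $h/2$, with $\ph[J']\le\ph[J]+4d$. Choosing $x_j$ maximal gives the same conclusion for $u'\in[\max(0,u-1/K),u]$.

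Repeat this construction, moving towards a given $z\in[0,1]$. The passages to midpoints add up to a displacement of at most $\frac12$, so at most $2K+1$ steps are needed. Thus $z$ lies in an interval of length at least $ch$ on which $\ph$ increases by at most $\ph[J]+O(d)$, where $c>0$ depends only on $K$.

Given $[\alpha,\beta]$ of length at most $ch$, apply this to the point $z$ with $\ph(z)=\frac12(\ph(\alpha)+\ph(\beta))$. The resulting interval contains $\alpha$ or $\beta$, so $\ph(\beta)-\ph(\alpha)\le2\ph[J]+O(d)$. Summing over a partition of $[0,1]$ into $O(1/h)$ such intervals proves \eqref{eq:flat}.

Finally, let $x,y,a$ and $i$ be as in \eqref{eq:defect}, with $F(x)\ge F(y)$ and $F(a_i,x_{-i})<F(a_i,y_{-i})$. By \eqref{eq:nec}, the interval $J$ between the last two values has $\ph[J]\le4d$. Its length is therefore $O(d)$, and so $\eps_G(F)=O(d)$.
\end{proof}

\section{Interaction indices of a preference}\label{sec:index}

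By continuity and Lemma~\ref{lem:mob}, a model is $G$-additive if and only if the index \eqref{eq:index} of every non-adjacent pair vanishes on every sub-box. For admissible $G$, Theorem~\ref{th:main} says that (LI) is exactly the ordinal content of this property. It also attaches to the preference a unique model $W=\ph\circ F$, and hence an index $I^W(T)$ for every group. The next result gives conditions under which these numbers do not depend on the graph either.

\begin{theorem}\label{th:intrinsic}
Let $W_1,W_2$ be models representing the same preference, which are respectively $G_1$-additive and $G_2$-additive. Then $W_1=W_2$ in each of the following cases.
\begin{enumerate}
\item The complements $H_1,H_2$ have a common edge. This holds if all degrees of $G_1$ and $G_2$ are below $n/2-1$.
\item Both complements are connected, and both models are $C^\infty$ with positive first partial derivatives.
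\end{enumerate}
\end{theorem}
\begin{proof}
The first case follows from Proposition~\ref{prop:unique}. In the second, write $F=W_1$ and $W_2=\ph\circ F$, and denote partial derivatives by subscripts. Then $F_{ij}=0$ on the edges of $H_1$, and $F_{ij}=\psi(F)F_iF_j$ on those of $H_2$, where $\psi=-\ph''/\ph'$. If $\ph$ is not the identity, then $\psi$ has no zero on some open interval $J$.

Say that a pair $ij$ has \emph{type} $\chi$ if $F_{ij}=\chi(F)F_iF_j$ on $F^{-1}(J)$. Suppose that $ij$ has type $0$ and that $il$ has a type $\chi$ without zeros. Differentiating the second relation with respect to $x_j$ gives
\[
0=\chi'(F)F_iF_jF_l+\chi(F)F_iF_{jl}.
\]
So $jl$ has type $\chi^*=-\chi'/\chi$. After shrinking $J$, the function $\psi^*$ either vanishes identically or has no zero.

Suppose that $\psi^*=0$. Take an edge $ij$ of $H_1$ and a path $i=i_0,\ldots,i_q=j$ in $H_2$. By induction, every pair $i_pj$ with $p<q$ has type $0$. But $i_{q-1}j$ has type $\psi$, a contradiction.

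Suppose that $\psi^*$ has no zero. Take an edge $il$ of $H_2$ and a path $i=i_0,\ldots,i_q=l$ in $H_1$; necessarily $q\ge2$. Then $i_1l$ has type $\psi^*$, and applying the rule backwards gives $\psi^{**}=\psi$. So the types of the pairs $i_pl$ alternate between $\psi$ and $\psi^*$. But $i_{q-1}l$ has type $0$, again a contradiction.
\end{proof}

Some condition is needed. The function $(1+x_1+x_2)(1+x_3)$ has no interaction between criteria $1$ and $2$, whereas in its logarithm this is the only interacting pair.

On the canonical scale, the sign of an interaction can be read from comparisons of alternatives.

\begin{proposition}
Let $W$ be a $G$-additive model, $ij$ an edge of $G$, and $l\in H(i)$. The following are equivalent.
\begin{enumerate}
\item The interaction index of $\{i,j\}$ is nonnegative on every sub-box.
\item If $x,y$ agree outside $\{j,l\}$, $x_j>y_j$ and $x\succeq y$, then $(a_i,x_{-i})\succeq(a_i,y_{-i})$ for all $a\ge x_i$.
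\end{enumerate}
\end{proposition}
\begin{proof}
For $a\ge x_i$, the gain $D(x)=W(a_i,x_{-i})-W(x)$ does not depend on $x_l$. By continuity, the first statement says that $D$ is nondecreasing in $x_j$, and this implies the second. Conversely, fix all coordinates except $j$, with $x_l=0$. Any decrease of $x_j$ smaller than some positive constant can be compensated by an increase of $x_l$, giving an alternative $y$ indifferent to $x$. The second statement then yields $D(x)\ge D(y)$. Hence $D$ is nondecreasing in $x_j$.
\end{proof}

\section{$k$-ary capacities and the Choquet integral}\label{sec:cho}

Let $L=\{0,\ldots,k\}^N$. A \emph{$k$-ary capacity} is a nondecreasing function $v:L\to[0,1]$ with $v(0_N)=0$ and $v(k_N)=1$ \citep{grla03}. We call it \emph{$K$-regular} if raising one criterion by one level always increases $v$ by an amount in $[1/(Kk),K/k]$. The defect $\eps_G(v)$ and $G$-additivity are defined on $L$ as they were on $X$.

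The interaction index of \citet[Theorem 3]{rgl18} is
\[
I^v(T)=\sum_{x_{-T}}\frac{n_0!\,n_k!}{(n_0+n_k+1)!}\sum_{A\subseteq T}(-1)^{|T\setminus A|}\,v(k_A,0_{T\setminus A},x_{-T}),
\]
where $n_0$ and $n_k$ count the coordinates of $x_{-T}$ equal to $0$ and to $k$. Their Proposition~6 states that $I^v(T)$ is the sum of the Shapley interaction indices of the $k^n$ cells of the grid. Applied to $v(x)=\prod_{i\in T}x_i$, it shows that the weights above add up to $k^{n-|T|}$. We therefore use the normalized index $\bar I^v(T)=k^{|T|-n}I^v(T)$. It is linear in $v$ and satisfies $|\bar I^v(T)|\le2^{|T|}\|v\|$.

\begin{theorem}\label{th:disc}
Let $G$ be admissible, let $v$ be a $K$-regular $k$-ary capacity, and put $\delta=\eps_G(v)+1/k$. There is a $k$-ary capacity $w$ that represents the same preference as $v$ and has the following properties, where $C$ depends only on $n$ and $K$.
\begin{enumerate}
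\item The capacity $w$ is within $C\delta$ of a $G$-additive function, and $|\bar I^w(T)|\le C\delta$ whenever $T$ is not a clique of $G$.
\item Let $\psi$ be a rescaling with Lipschitz constant $M$, such that $\psi\circ v$ is within $\eta$ of a $G$-additive function. Then, for every nonempty $T$,
\[
\big|\bar I^{\psi\circ v}(T)-\bar I^w(T)\big|\le C(\delta+\eta+M/k).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal C_v$ be the Choquet integral with respect to $v$, that is, the piecewise linear interpolation of $v$ on the standard triangulation of the cells of $[0,k]^N$ \citep{grla08}. On each simplex, every partial derivative of $\mathcal C_v$ is a one-level increment of $v$. Hence $F(x)=\mathcal C_v(kx)$ is a $K$-regular model.

We claim that $\eps_G(F)=O(\delta)$. Let $i,j,l,x,y,a$ be as in \eqref{eq:defect}, with $F(x)\ge F(y)$. Round $kx$, $ky$ and $ka$ down to $\bar x$, $\bar y$ and $\bar a$. Then $v(\bar x)\ge v(\bar y)-nK/k$. Raise $\bar x_j$ or $\bar x_l$ one level at a time until $v(\bar x)\ge v(\bar y)$. This happens at the latest when both equal $k$, and it takes at most $\lceil nK^2\rceil$ steps. Now $v(\bar a_i,\bar x_{-i})\ge v(\bar a_i,\bar y_{-i})-\eps_G(v)$. All the modifications changed the values by $O(1/k)$, which proves the claim.

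Let $\ph$ be the rescaling given by Proposition~\ref{prop:exist} for $F$, and put $w=\ph\circ v$. The first property follows from Lemma~\ref{lem:mob}, since the index of a $G$-additive function vanishes on groups that are not cliques. For the second, rounding the vertices shows that $\psi\circ F$ has mixed difference $O(\eta+M/k)$ on every $H$-rectangle. Proposition~\ref{prop:unique} then gives $\|\psi-\ph\|=O(\delta+\eta+M/k)$.
\end{proof}

The term $1/k$ in the distance to $G$-additive functions cannot be improved for any graph, even when all criteria are mutually independent.

\begin{proposition}
Let $G$ be non-complete and let $k+1$ be a multiple of $12$. There is a $6n$-regular $k$-ary capacity with mutually preferentially independent criteria, such that every $k$-ary capacity representing the same preference is at distance at least $c/(nk)$ from the $G$-additive functions. Here $c>0$ is an absolute constant.
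\end{proposition}
\begin{proof}
We may assume that criteria $1$ and $2$ are not adjacent. Write $x_1=4p+a$ and $x_2=3q+b$, with $0\le a\le3$ and $0\le b\le2$, and put
\[
v(x)=f(a,b)+6\Big(p+q+\sum_{i\ge3}x_i\Big),\qquad
\begin{array}{c|cccc}
f&a=0&1&2&3\\\hline
b=0&0&1&2&3\\
b=1&1&2&3&4\\
b=2&2&4&5&6
\end{array}
\]
All one-level increments lie between $1$ and $6$, so $v/v(k_N)$ is $6n$-regular. The table is strictly increasing, and two entries in the same row or column differ by less than $6$. Hence a comparison never depends on the level of a common coordinate, and the criteria are mutually independent.

Let $\ph\circ v$ be a capacity within $\eta$ of a $G$-additive function. For each integer $m$ with $0\le m<v(k_N)/6$, the table shifted by $6m$ occurs in some $(1,2)$-plane. Put $d_r=\ph(6m+r)-\ph(6m+r-1)$ for $1\le r\le6$. The six cells of the table give, each up to $4\eta$,
\[
d_1=d_2,\quad d_2=d_3,\quad d_3=d_4,\quad d_2=d_3+d_4,\quad d_3=d_5,\quad d_4=d_6.
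\]
Thus every $d_r$ is $O(\eta)$, with an absolute constant. Summing over $r$ and over the at most $nk$ values of $m$ gives $1=O(nk\eta)$.
\end{proof}

\end{document}
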